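\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RT}{\mathcal{RT}}
\newcommand{\Nh}{\mathcal N_h^0}
\newcommand{\dd}{\mathsf d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ff}{\mathbf f}
\newcommand{\Oc}{\Omega_{\rm ctrl}}
\newcommand{\Oo}{\Omega_{\rm obs}}
\newcommand{\Hd}{H_{\rm div}}
\newcommand{\Pd}{P_{\rm div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Upper and Lower Error Bounds for Structure-Preserving\\ Optimal Control of Maxwell's Equations with $L^2$ Data}
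\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Crank--Nicolson N\'ed\'elec/Raviart--Thomas discretization of a tracking problem for the time-dependent Maxwell's equations, in which the control $z$ acts through the current $\curl z$. Antil, Owusu-Agyemang, Khandelwal, Adriazola and Ridzal proved that the discrete optimal controls converge for each fixed set of $L^2$ data, without a rate. For bounded measurable coefficients on a Lipschitz polyhedron, with a control region resolved by the mesh, we show that the controls converge in $L^2$ uniformly over bounded sets of $L^2$ data. If the permittivity is scalar and Lipschitz in the control region, the error is $O(\beta(h)+\Delta t^{2/3})$ with $\beta(h)\to0$. The function $\beta$ is a power of $h$ for piecewise Lipschitz media and Lipschitz observation regions. For scalar Lipschitz coefficients, with control and observation on the whole domain, we obtain $\beta(h)=h^{2/3}$ on convex domains. On a box with constant permittivity and permeability this improves to $h^{(2k+2)/(2k+3)}$ for elements of degree $k$. A matching lower bound holds on Cartesian meshes of a cube, for all small $h$ and $\Delta t$. For general bounded permittivities the uniform convergence can be arbitrarily slow. We also prove energy-norm estimates for controls, states and adjoints under assumptions on the data alone.
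\end{abstract}

\section{Introduction}

Optimal currents for shielding and cloaking are often computed from data that are only square integrable, in materials whose coefficients jump. The fields then need not have any derivatives in $L^2$, so error estimates that involve such derivatives give no information. This paper asks how accurate the computed control is in that situation.

We consider the problem
\begin{equation}\label{eq:obj}
\min_{z\in Z}\ \frac12\int_0^T\Big(\|\varepsilon^{\frac12}(E-E_d)\|^2_{L^2(\Oo)}+\|\mu^{-\frac12}(B-B_d)\|^2_{L^2(\Oo)}\Big)dt+\frac12\|z\|_Z^2,
\end{equation}
where the fields solve
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&\varepsilon\partial_tE-\curl(\mu^{-1}B)+\sigma E=\chi_{\Omega_{\rm src}}I_{\rm src}+\chi_{\Oc}\curl z&&\text{in }\Omega\times(0,T),\\
&\partial_tB+\curl E=0&&\text{in }\Omega\times(0,T),\\
&E\times\nu=0&&\text{on }\partial\Omega\times(0,T),\\
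&E(0)=E_0,\quad B(0)=B_0&&\text{in }\Omega .
\end{aligned}\right.
\end{equation}
The control space is $Z=L^2(0,T;H(\curl;\Oc))$, and for fixed $\alpha_1,\alpha_2>0$,
\[
\|z\|_Z^2=\int_0^T\big(\alpha_1\|z\|_{L^2(\Oc)}^2+\alpha_2\|\curl z\|_{L^2(\Oc)}^2\big)\,dt .
\]
The data $E_0,B_0,I_{\rm src},E_d,B_d$ lie in $L^2$, with $\divv B_0=0$.

Antil, Owusu-Agyemang, Khandelwal, Adriazola and Ridzal~\cite{AOKAR} discretize this problem by N\'ed\'elec and Raviart--Thomas elements of degree $k\ge0$ and Crank--Nicolson (CN) time stepping. Their main result \cite[Theorem~7]{AOKAR} says that, for fixed data, the discrete optimal controls $\bar z_h$ converge in $Z$ to the optimal control $\bar z$. We keep their scheme, including its initial values, and quantify this theorem. No relation between $h$ and $\Delta t$ is imposed.

\paragraph{Main contributions.}
We work on Lipschitz polyhedra, with meshes that resolve $\Oc$.

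First, for arbitrary bounded coefficients as in~\cite{AOKAR}, the controls converge in $L^2(\Oc\times(0,T))$ uniformly over the unit ball of $L^2$ data. If $\varepsilon$ is scalar and Lipschitz on $\Oc$, then
\begin{equation}\label{eq:headline}
\|\bar z-\bar z_h\|_{L^2(\Oc\times(0,T))}\le C\big(\beta(h)+\Delta t^{2/3}\big)\,\|\text{data}\|_{L^2},\qquad\beta(h)\to0,
\end{equation}
however rough the medium is otherwise (Theorem~\ref{thm:main}).

Second, one can take $\beta(h)=h^\gamma$ in the following cases, which Definition~\ref{def:cases} states precisely.
\begin{center}
\begin{tabular}{cll}
\hline
(P)&piecewise Lipschitz coefficients and $\chi_{\Oo}$&some $\gamma>0$\\
(V)&(P), constant scalar $\varepsilon,\mu$, and full or separated control region&every $\gamma<1/2$\\
(C)&convex $\Omega=\Oc=\Oo$, scalar Lipschitz coefficients&$\gamma=2/3$\\
(B)&(C) on a box, with constant $\varepsilon,\mu$&$\gamma=\frac{2k+2}{2k+3}$\\[2pt]
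\hline
\end{tabular}
\end{center}
In case (P), a smaller algebraic rate holds even if $\varepsilon$ is anisotropic or discontinuous in $\Oc$.

Third, the error of the control in $Z$, and the energy errors of the state and adjoint at all time nodes, are bounded by a $K$-functional of the data. This contains \cite[Theorem~7]{AOKAR} and gives the rate $(\beta(h)+\Delta t^{2/3})^\theta$ for data of smoothness $\theta\in(0,1]$. The necessary regularity of the optimal solution is proved from the data.

Fourth, we give lower bounds. On Cartesian meshes of a cube in vacuum, with full control and observation, the worst-case error in \eqref{eq:headline} has exact order
\[
h^{\frac{2k+2}{2k+3}}+\Delta t^{2/3}
\]
for every $k$, already for source cloaking with zero initial fields. In that example the energy-norm rates are also exact, and convergence in $Z$ is not uniform over $L^2$ data (Theorem~\ref{thm:sharp}). For permittivities with values in $\{1,4\}$, the uniform $L^2$ convergence can be slower than any prescribed function of $\Delta t$ (Theorem~\ref{thm:slow}). We do not claim that the spatial exponents are optimal in (P) and (V), or in (C) for $k\ge1$.

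\paragraph{Relation to prior work.}
The semi-discrete forward problem with $L^2$ data is treated in~\cite{Antil}, and finite element convergence for time-varying media in~\cite{RY}. Bommer and Yousept~\cite{BY} analyze time-dependent Maxwell control with separable currents. Bozorgnia et al.~\cite{BHKKLT} extend a finite element exterior calculus framework for control to the Maxwell evolution, with emphasis on harmonic fields. We know of no earlier rate for Maxwell optimal controls in the time domain with only $L^2$ data.

Fractional orders for nonsmooth hyperbolic problems are classical; see~\cite{BT,Zlotnik}. The closest control result is that of Trautmann, Vexler and Zlotnik~\cite{TVZ}, who obtain orders $1/3$ and $2/3$ for the optimal states of a one-dimensional wave equation with measure-valued controls. Our first lower bound rests on numerical dispersion, for which see \cite{Rauch,Ainsworth}. The second is in the spirit of the elliptic examples of Babu\v ska and Osborn~\cite{BO}.

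Several tools are borrowed. These are commuting projections and the comparison of discrete with exactly solenoidal fields \cite{AFW,EG16,EG18}, the spectral gap argument of Davis and Kahan~\cite{DK}, the Neumann series approach to $H^s$ regularity \cite{Jochmann,BGL}, and Aubin--Nitsche duality. The additional difficulties here are the infinite-dimensional kernel of the Maxwell operator and the lack of smoothing in the coupling of state and adjoint. The conductivity and the cutoffs do not preserve the domain of the Maxwell operator. We therefore obtain regularity in time first and treat the kernel components separately.

\paragraph{Organization.}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:forward} estimates the error of the forward scheme. Section~\ref{sec:ocp} proves regularity for the optimality system, and Section~\ref{sec:discrete} contains the main theorem. The lower bounds are in Section~\ref{sec:examples}. Auxiliary results are proved in Appendix~\ref{app}.

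\section{Background and preliminaries}\label{sec:background}

\begin{assumption}\label{ass}
The following hypotheses are in force in all statements.
\begin{itemize}
\item $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron. The set $\Oc\subseteq\Omega$ is a finite union of Lipschitz polyhedra with disjoint closures, and $\Omega_{\rm src},\Oo\subseteq\Omega$ are measurable.
\item $\varepsilon,\mu,\sigma\in L^\infty(\Omega)^{3\times3}$ are symmetric, $\varepsilon$ and $\mu$ are uniformly positive definite, and $\sigma\ge0$.
\item The meshes are conforming and shape regular, consist of tetrahedra or of parallelepipeds, and resolve $\Oc$. Moreover $h\le1$ and $\Delta t=T/N_t\le1$.
\end{itemize}
\end{assumption}

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, $\Delta t$, the data, and the frequency $\omega$ used below.

\begin{definition}[Special configurations]\label{def:cases}\leavevmode
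\begin{itemize}
\item[\rm(P)] $\Omega$ is partitioned into finitely many Lipschitz subdomains, on each of which $\varepsilon,\mu,\sigma$ are Lipschitz and $\chi_{\Oo}$ is constant. The meshes need not resolve this partition.
\item[\rm(V)] {\rm(P)} holds and $\varepsilon,\mu$ are scalar constants. Either $\Oc=\Omega$, or $\Oc$ has positive distance from $\partial\Omega\cup\Oo\cup\operatorname{supp}\sigma$.
\item[\rm(C)] $\Omega=\Oc=\Oo$ is convex, and $\varepsilon,\mu,\sigma$ are scalar Lipschitz functions.
\item[\rm(B)] {\rm(C)} holds, $\Omega$ is a rectangular box, and $\varepsilon,\mu$ are constant.
\end{itemize}
\end{definition}

\paragraph{The Maxwell operator.}
Let $H=L^2(\Omega)^3\times L^2(\Omega)^3$, with the first factor weighted by $\varepsilon$ and the second by $\mu^{-1}$. Its elements are written $v=(v_E,v_B)$. Inner products and norms without subscripts refer to $H$ or its weighted factors, and the subscript $L^2$ means that no weight is used. Put $Y=L^2(0,T;H)$ and $\Hd=\{v\in H:\divv v_B=0\}$.

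Let $\dd=\curl$, with domain $H_0(\curl;\Omega)$, act from the first factor to the second. Then $\dd^*=\varepsilon^{-1}\curl\mu^{-1}$. Define
\[
A(E,B)=(\dd^*B,-\dd E),\qquad\Sigma(E,B)=(\varepsilon^{-1}\sigma E,0),\qquad Ov=\chi_{\Oo}v .
\]
The operator $A$ is skew-adjoint, while $\Sigma$ and $O$ are bounded, self-adjoint and nonnegative.

Let $\Pi_0$ be the orthogonal projection onto $\ker A$, let $\Pi_\perp=I-\Pi_0$, and let $\Pi_\omega$ be the spectral projection of $|A|$ for the interval $(0,\omega]$. These projections are block diagonal because $A^2$ is. The space $D_\perp=D(A)\cap(\ker A)^\perp$ embeds compactly in $H$~\cite{Weber}. Hence $A$ has closed range, $\|v\|\lesssim\|Av\|$ on $D_\perp$, and $\Pi_\omega$ has finite rank. Note that $(\ker A)^\perp\subset\Hd$.

\paragraph{The control operator.}
Let $U=H(\curl;\Oc)$ with $(u,w)_U=\alpha_1(u,w)_{L^2}+\alpha_2(\curl u,\curl w)_{L^2}$, so that $Z=L^2(0,T;U)$. Define $\cC:U\to H$, with Hilbert adjoint $\cC^*:H\to U$, by
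\[
\cC u=(\varepsilon^{-1}\chi_{\Oc}\curl u,0),\qquad(\cC^*v,w)_U=(v_E,\curl w)_{L^2(\Oc)} .
\]
Weak solutions of Maxwell's equations are the mild solutions of
\begin{equation}\label{eq:abs}
y'=(A-\Sigma)y+g,\qquad y(0)=y_0 .
\end{equation}
System \eqref{eq:state} has the forcing $g+\cC z$, with $g=(\varepsilon^{-1}\chi_{\Omega_{\rm src}}I_{\rm src},0)$. We allow any $g\in Y$, and write $y=Lg$ when $y_0=0$.

We use the following embedding theorem \cite{Costabel,ABDG}.
\begin{itemize}
\item[(E)] On a Lipschitz polyhedron, fields in $H(\curl)\cap H(\divv)$ with vanishing tangential trace, or with vanishing normal trace, embed continuously in $H^{1/2}$. On a convex polyhedron they embed in $H^1$.
\end{itemize}
Put $r=1$ if $\Oc$ is convex and $r=1/2$ otherwise. Let $P_c$ be the $L^2(\Oc)$ projection onto the orthogonal complement of the curl-free fields. Fields in its range are divergence free and have zero normal trace. Define $G:L^2(\Oc)^3\to U$ by
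\[
(Gw,u)_U=(P_cw,u)_{L^2}\qquad\forall u\in U .
\]
Testing with curl-free fields gives $Gw=P_cGw$. The equation also says that $\curl Gw\in H_0(\curl;\Oc)$, with $\alpha_2\curl\curl Gw=P_cw-\alpha_1Gw$. By (E),
\begin{equation}\label{eq:G}
\|Gw\|_{H^r(\Oc)}+\|\curl Gw\|_{H^r(\Oc)}+\|\curl Gw\|_{H_0(\curl;\Oc)}\lesssim\|w\|_{L^2}.
\end{equation}
In particular, $\cC G$ is compact.

\paragraph{Measuring spatial regularity.}
Membership in $D(A)$ gives no control of the regularity of $\Pi_0v$, so we need a second space. Let $J(E,B)=(E,-B)$ and $M(E,B)=(\varepsilon E,\mu^{-1}B)$, and let $\Pd$ be the unweighted $L^2$ projection onto $\Hd$. On $Y$ define
\[
(L_0g)(t)=\int_0^te^{-(t-\tau)\Pi_0\Sigma\Pi_0}\,\Pi_0g(\tau)\,d\tau,\qquad\mathcal F=L_0\,\cC\cC^*L_0^*\,O .
\]
As a product of two nonnegative self-adjoint operators, $\mathcal F$ has spectrum in $[0,\infty)$. So $I+\mathcal F$ is invertible on $Y$.

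\begin{definition}[Admissible space]\label{def:adm}
A Hilbert space $X$, densely and compactly embedded in $H$, is admissible if
\begin{itemize}
\item[\rm(X1)] $D_\perp$ embeds continuously in $X$, and $\cC G:L^2(\Oc)^3\to X$ is bounded;
\item[\rm(X2)] $\Pi_0,\ \Sigma,\ O,\ \cC\cC^*,\ J,\ M$ and $\Pd$ are bounded on $X$;
\item[\rm(X3)] $I+\mathcal F$ is invertible on $L^2(0,T;X)$.
\end{itemize}
\end{definition}

Such a space always exists (Proposition~\ref{prop:X}), so this definition adds no hypothesis. We fix one and set
\[
X_1=X\cap D(A),\qquad\mathcal W=H^1(0,T;H)\cap L^2(0,T;X),\qquad\mathcal G=L^2(0,T;X_1)+\mathcal W,
\]
with the usual intersection and sum norms.

\begin{lemma}[Regularity of the state]\label{lem:reg}
For $y_0\in X_1$ and $g\in\mathcal G$, the solution of \eqref{eq:abs} satisfies
\[
\|y\|_{C([0,T];X_1)}+\|y\|_{H^1(0,T;H)}\lesssim\|y_0\|_{X_1}+\|g\|_{\mathcal G}.
\]
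\end{lemma}

\begin{proof}
The generator $A-\Sigma$ has domain $D(A)$. Standard semigroup theory gives, with the corresponding bound,
\begin{equation}\label{eq:semigroup}
y_0\in D(A),\ \ g\in L^2(0,T;D(A))+H^1(0,T;H)\ \Longrightarrow\ y\in C([0,T];D(A))\cap H^1(0,T;H).
\end{equation}
By (X1), $\Pi_\perp y\in C([0,T];X)$. The function $a=\Pi_0y$ solves $a'+\Pi_0\Sigma a=\Pi_0(g-\Sigma\Pi_\perp y)$ with $a(0)=\Pi_0y_0$. By (X2), this is a linear ordinary differential equation in $X$.
\end{proof}

\section{Error analysis for the forward problem}\label{sec:forward}

\subsection{Spatial discretization}

Let $\Nh\subset H_0(\curl;\Omega)$ and $\RT_h\subset H(\divv;\Omega)$ be the first-kind N\'ed\'elec and Raviart--Thomas spaces of degree $k$, with $k=0$ the lowest order. Let $U_h\subset U$ be the N\'ed\'elec space on $\Oc$ without boundary conditions. Put $H_h=\Nh\times\RT_h$. We use three orthogonal projections: $P_h$ onto $H_h$ in $H$, $R_h$ onto $U_h$ in $U$, and $Q_h$ onto $H_h\cap\Hd$ in unweighted $L^2$.

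\paragraph{Commuting projections.}
We recall the results of \cite{EG16} and \cite[Theorems~2.2--2.4]{EG18}. There are uniformly $L^2$-bounded projections onto the finite element de~Rham complex, with or without boundary conditions, that commute with $\curl$ and $\divv$. Their $L^2$ error is bounded by a constant times the best approximation error, and so tends to zero for each $L^2$ field. It is $O(h^s\|v\|_{H^s})$ for $0\le s\le k+1$. In the version with boundary conditions one needs $s\neq1/2$, and for $s>1/2$ the relevant trace of $v$ must vanish.

Let $\pi_h=(\pi^c,\pi^d)$ be the projection onto $\Nh\times(\RT_h\cap H_0(\divv;\Omega))$, so that $\dd\pi^c=\pi^d\dd$. The projections without boundary conditions give
\begin{align}
\|v-Q_hv\|&\lesssim\|v-P_hv\|&&(v\in\Hd),\label{eq:Q}\\
\|u-R_hu\|_U&\lesssim h^s\big(\|u\|_{H^s(\Oc)}+\|\curl u\|_{H^s(\Oc)}\big)&&(0\le s\le1),\label{eq:R}
\end{align}
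and show that $R_h\to I$ strongly in $U$. Define
\[
\rho_h(\omega)=\|(I-\pi_h)\Pi_\omega\|,\qquad
\eta(h)=\sup_{\|v\|_X\le1}\Big(\|(I-P_h)\Pi_0v\|+\|(I-\pi_h)\Pi_\perp v\|+\|(I-R_h)\cC^*v\|_U\Big).
\]
Then $\|v-P_hv\|\le\eta(h)\|v\|_X$. Strong convergence is uniform on compact sets, so $\eta(h)\to0$, and $\rho_h(\omega)\to0$ for fixed $\omega$.

\begin{proposition}[Choice of $X$]\label{prop:X}
An admissible space exists. In the cases of Definition~\ref{def:cases}, the spaces listed below are admissible and satisfy
\begin{equation}\label{eq:As}
\rho_h(\omega)\lesssim(\omega h)^s\quad(\omega\ge1),\qquad\eta(h)+h^r\lesssim h^{\min\{s,1\}} .
\end{equation}
\begin{itemize}
\item $X=H^s(\Omega)^6$, for some $s\in(0,1/2)$ in case {\rm(P)} and for every $s\in(0,1/2)$ in case {\rm(V)}.
\item $X=(H^1(\Omega)^3\cap H_0(\curl;\Omega))\times H^1(\Omega)^3$, with $s=1$ in case {\rm(C)} and $s=k+1$ in case {\rm(B)}.
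\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. In these four cases we use the stated $X$ and put
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{s,\frac{2s}{2s+1}\Big\}.
\end{equation}

\subsection{The Crank--Nicolson scheme}

Let $\dd_h:\Nh\to\RT_h$ be the restriction of $\dd$, and let $A_h(E,B)=(\dd_h^*B,-\dd_hE)$. This operator is skew-adjoint on $H_h$. Put $t^n=n\Delta t$ and $y_h^{n+\frac12}=\frac12(y_h^n+y_h^{n+1})$, and let $g^{n+\frac12}$ be the mean of $g$ over $I_n=(t^n,t^{n+1})$. The scheme of~\cite{AOKAR} is
\begin{equation}\label{eq:CN}
\frac{y_h^{n+1}-y_h^n}{\Delta t}=(A_h-P_h\Sigma)y_h^{n+\frac12}+P_hg^{n+\frac12},\qquad y_h^0=Q_hy_0 .
\end{equation}
Since $A_h-P_h\Sigma$ is dissipative,
\begin{equation}\label{eq:stab}
\max_n\|y_h^n\|\le\|y_h^0\|+\|g\|_{L^1(0,T;H)} .
\end{equation}
Let $y_h^{1/2}\in Y$ equal $y_h^{n+\frac12}$ on $I_n$, and write $y_h^{1/2}=L_hg$ when $y_0=0$. We measure errors by
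\[
\tn{y-y_h}=\max_{0\le n\le N_t}\|y(t^n)-y_h^n\|+\|y-y_h^{1/2}\|_Y .
\]

\subsection{Convergence rates}

Consider first the undamped problem. Its discrete propagator and error operators are
\[
V=\big(I-\tfrac{\Delta t}2A_h\big)^{-1}\big(I+\tfrac{\Delta t}2A_h\big),\qquad F_n=e^{t^nA}-V^nP_h\quad(0\le n\le N_t).
\]
The operator $V$ is unitary, so $\|F_n\|\le2$. The point of the next lemma is that the spatial phase error is quadratic in the approximation error.

\begin{lemma}[Error at bounded frequency]\label{lem:band}
For $\omega\ge1$,
\begin{equation}\label{eq:band1}
\|F_n\Pi_\omega\|\lesssim\omega\rho_h(\omega)+\Delta t^2\omega^3 .
\end{equation}
If \eqref{eq:As} holds, then
\begin{equation}\label{eq:band2}
\|F_n\Pi_\omega\|\lesssim(\omega h)^s+\omega(\omega h)^{2s}+\Delta t^2\omega^3 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho_h(\omega)$. Let $\Pi_h^0,\Pi_h^{\rm lo},\Pi_h^{\rm hi}$ be the spectral projections of $|A_h|$ for $\{0\}$, $(0,2\omega]$ and $(2\omega,\infty)$. They are block diagonal.

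\emph{Step 1 (commutator).}
Let $\Gamma=(A_hP_h-P_hA)\Pi_\omega$. Take a unit vector $v=(E,B)\in\ran\Pi_\omega$ and put $e=E-\pi^cE$. Then $\|e\|\le\rho$. Since $Av\in\ran\Pi_\omega$ and $\dd e=(I-\pi^d)\dd E$, also $\|\dd e\|\le\omega\rho$. For $w=(\psi_h,\phi_h)\in H_h$ the terms containing $B$ cancel, and
\begin{equation}\label{eq:comm}
(\Gamma v,w)=-(v,A_hw)-(Av,w)=(\dd E,\phi_h)-(E,\dd_h^*\phi_h)=(\dd e,\phi_h)-(e,\dd_h^*\phi_h).
\end{equation}
Thus $|(\Gamma v,w)|\le\rho\,(\omega\|w\|+\|A_hw\|)$. It follows that
\[
\|\Pi_h^{\rm lo}\Gamma\|\le3\omega\rho,\qquad\|A_h^{-1}\Pi_h^{\rm hi}\Gamma\|\le\tfrac32\rho .
\]

\emph{Step 2 (reduction to low discrete frequencies).}
The operator $S=\Pi_h^{\rm hi}P_h\Pi_\omega$ satisfies $A_hS=SA\Pi_\omega+\Pi_h^{\rm hi}\Gamma$. Inverting $A_h$ on $\ran\Pi_h^{\rm hi}$ gives $\|S\|\le\frac12\|S\|+\frac32\rho$, so $\|S\|\le3\rho$.

If $v=(E,B)\perp\ker A$, then $E\perp\ker\dd_h$ and $\pi^dB\in\ran\dd_h$. Therefore
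\begin{equation}\label{eq:disckernel}
\|\Pi_h^0P_hv\|\le\|v-\pi_hv\|\qquad(v\perp\ker A).
\end{equation}
Also $\|(I-P_h)\Pi_\omega\|\le\rho$. So $S_{\rm lo}=\Pi_h^{\rm lo}P_h\Pi_\omega$ satisfies $\|\Pi_\omega-S_{\rm lo}\|\le5\rho$.

Since $A_hS_{\rm lo}-S_{\rm lo}A=\Pi_h^{\rm lo}\Gamma$, Duhamel's formula gives $\|S_{\rm lo}e^{tA}-e^{tA_h}S_{\rm lo}\|\le t\|\Pi_h^{\rm lo}\Gamma\|$. The inequality $|x-2\arctan(x/2)|\le|x|^3/12$ gives $\|(e^{t^nA_h}-V^n)\Pi_h^{\rm lo}\|\le T\Delta t^2\omega^3$. Altogether,
\begin{equation}\label{eq:band3}
\|F_n\Pi_\omega\|\le10\rho+T\|\Pi_h^{\rm lo}\Gamma\|+T\Delta t^2\omega^3 ,
\end{equation}
which proves \eqref{eq:band1}.

\emph{Step 3 (lifting low discrete frequencies).}
Assume \eqref{eq:As}. We may suppose that $\omega h$ is below a small fixed constant, since otherwise \eqref{eq:band2} follows from $\|F_n\|\le2$. Let
\[
W_h=\{\phi_h:(0,\phi_h)\in\ran\Pi_h^{\rm lo}\}\subset\ran\dd_h .
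\]
For $\phi_h\in W_h$ with $\|\phi_h\|\le1$, define
\[
b=(\omega^2+\dd_h\dd_h^*)\phi_h,\qquad\phi=(\omega^2+\dd\dd^*)^{-1}b,\qquad u=\dd^*\phi,\qquad u_h=\dd_h^*\phi_h .
\]
Then $b\in W_h$, $\|b\|\le5\omega^2$, and $b=\omega^2\phi+\dd u=\omega^2\phi_h+\dd u_h$. Testing this identity with $\dd\psi_h$ shows that $u_h$ is the best approximation of $u$ from $\Nh$ in the norm $(\omega^2\|\cdot\|^2+\|\dd\cdot\|^2)^{1/2}$. Since $\pi^db=b$,
\[
\dd(u-u_h)=-\omega^2(\phi-\phi_h),\qquad\dd(u-\pi^cu)=-\omega^2(\phi-\pi^d\phi).
\]
For $x=(u/\omega,\phi)$ and $x_h=(u_h/\omega,\phi_h)$, the best approximation property therefore gives $\|x-x_h\|\le\|x-\pi_hx\|$.

Let $\xi$ be the supremum of $\|(I-\Pi_{10\omega})(0,\phi_h)\|$ over the unit ball of $W_h$. We have $x=\omega^{-1}(\omega-A)^{-1}(0,b)$ and $(0,b)\perp\ker A$. Hence
\begin{equation}\label{eq:tail}
\|(I-\Pi_\lambda)x\|\le5\xi\omega/\lambda\qquad(\lambda\ge10\omega).
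\end{equation}
Put $s'=\min\{s,1/2\}$. By \eqref{eq:As} and the boundedness of $\pi_h$, we have $\rho_h(\lambda)\lesssim(\lambda h)^{s'}$ for all $\lambda\ge1$. Splitting $x$ at the frequencies $10\cdot2^j\omega$ yields
\[
\|x-x_h\|\lesssim(\omega h)^s+\xi\sum_{j\ge0}2^{-j}(2^j\omega h)^{s'}\lesssim(\omega h)^s+\xi(\omega h)^{s'} .
\]
Together with \eqref{eq:tail} at $\lambda=10\omega$, this gives $\xi\le\frac12\xi+C(\omega h)^s+C\xi(\omega h)^{s'}$. As $\omega h$ is small, $\xi\lesssim(\omega h)^s$. Consequently $\|x-x_h\|\lesssim(\omega h)^s$.

\emph{Step 4 (quadratic bound).}
Let $w=(\psi_h,\phi_h)\in\ran\Pi_h^{\rm lo}$ be a unit vector. Subtracting the identity $(\dd e,\phi)-(e,u)=0$ from \eqref{eq:comm} gives
\[
|(\Gamma v,w)|=|(\dd e,\phi_h-\phi)-(e,u_h-u)|\le2\omega\rho\,\|x-x_h\|\lesssim\omega(\omega h)^{2s}.
\]
Now \eqref{eq:band3} implies \eqref{eq:band2}.
\end{proof}

A dagger denotes the Moore--Penrose inverse.

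\begin{lemma}[Error on the complement of the kernel]\label{lem:perp}
There is a function $\vartheta(h)\to0$ such that, for $v\in D_\perp$,
\[
\|F_nv\|\lesssim\big(\vartheta(h)+\Delta t^{2/3}\big)\|Av\|,\qquad\|v-\pi_hv\|\lesssim\vartheta(h)\|Av\|,\qquad\|A^\dagger-A_h^\dagger P_h\|\lesssim\vartheta(h).
\]
If \eqref{eq:As} holds, one can take $\vartheta(h)=h^\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1 (dyadic summation).}
Let $\|Av\|=1$ and $\Lambda\ge1$. Split $v$ into pieces $v_j\in\ran\Pi_{2^j}$ with $1\le2^j\le\Lambda$ and $\|v_j\|\lesssim2^{-j}$, and a remainder of norm $\lesssim\Lambda^{-1}$.

In general, choose $1\le\Lambda_h\to\infty$ so slowly that $\vartheta(h):=\Lambda_h^{-1}+\Lambda_h\rho_h(\Lambda_h)\to0$. Summing \eqref{eq:band1} with $\Lambda=\min\{\Lambda_h,\Delta t^{-2/3}\}$ gives the first estimate. The same splitting with $\Lambda=\Lambda_h$ gives the second.

Under \eqref{eq:As}, take $\Lambda=\min\{h^{-\gamma},\Delta t^{-2/3}\}$. Then $2^jh\le1$, and \eqref{eq:band2} gives
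\[
\|F_nv\|\lesssim\sum_{j\ge0}2^{-j}(2^jh)^\gamma+(\Lambda h)^{2s}+\Delta t^2\Lambda^2+\Lambda^{-1}\lesssim h^\gamma+\Delta t^{2/3}.
\]
Here we used $\gamma\le s$, $\gamma<1$ and $2s(1-\gamma)\ge\gamma$. The second estimate follows with $\Lambda=h^{-\gamma}$.

\emph{Step 2 (inverses).}
The blocks of $A^\dagger$ are $-\dd^\dagger$ and $(\dd^\dagger)^*$, and likewise for $A_h^\dagger$. So it suffices to compare $\dd^\dagger b$ with $E_h=\dd_h^\dagger\widehat Pb$, where $\widehat P$ is the orthogonal projection onto $\ran\dd_h$.

Put $\widetilde E=\dd^\dagger\widehat Pb$. The field $\pi^c\widetilde E-E_h$ lies in $\ker\dd_h$, so it is orthogonal to both $\widetilde E$ and $E_h$. Hence
\[
\|\widetilde E-E_h\|\le\|\widetilde E-\pi^c\widetilde E\|\lesssim\vartheta(h)\|b\| .
\]
Next, $\dd^\dagger b-\widetilde E=\dd^\dagger(I-\widehat P)b$, and the adjoint of this operator is $(I-\widehat P)(\dd^*)^\dagger$. For $B=(\dd^*)^\dagger f$ we have $(0,B)\in D_\perp$ and $\pi^dB\in\ran\dd_h$. Thus $\|(I-\widehat P)B\|\le\|B-\pi^dB\|\lesssim\vartheta(h)\|f\|$.
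\end{proof}

For the rest of the paper we set
\begin{equation}\label{eq:delta}
\delta=\beta(h)+\Delta t^{2/3},\qquad
\beta(h)=\begin{cases}h^\gamma&\text{in cases (P), (V), (C), (B)},\\ \vartheta(h)+\eta(h)+h^r&\text{otherwise}.\end{cases}
\end{equation}
In every case $\beta(h)\to0$ and $\vartheta(h)+\eta(h)+h^r+\Delta t\lesssim\delta$.

\begin{theorem}[Error of the forward scheme]\label{thm:forward}
Let $y_0\in X_1\cap\Hd$ and $g\in\mathcal G$. The solutions of \eqref{eq:abs} and \eqref{eq:CN} satisfy
\[
\tn{y-y_h}\lesssim\delta\,\big(\|y_0\|_{X_1}+\|g\|_{\mathcal G}\big).
\]
\end{theorem}

\begin{proof}
The $Y$ error is at most a constant times the nodal error plus $\Delta t\|y'\|_Y$. By Lemma~\ref{lem:reg}, it therefore suffices to bound nodal errors. In Steps 1 and 2 we treat the equation without $\Sigma$.

\emph{Step 1 (spatially regular data).}
If $(E,B)\in\ker A$, then $(\pi^cE,0)+P_h(0,B)\in\ker A_h$. Hence
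\[
\|F_n\Pi_0v\|\le2\dist(\Pi_0v,\ker A_h)\lesssim\eta(h)\|v\|_X .
\]
With Lemma~\ref{lem:perp}, this gives $\|F_nv\|\lesssim\delta\|v\|_{X_1}$. The discrete solution is
\[
y_h^n=V^nQ_hy_0+\sum_{m<n}\int_{I_m}\tfrac12\big(V^{n-m-1}+V^{n-m}\big)P_hg(t)\,dt .
\]
Compare this with Duhamel's formula, using \eqref{eq:Q} and $\|e^{tA}v-e^{\tau A}v\|\le|t-\tau|\,\|Av\|$. The claim follows for $g\in L^2(0,T;X_1)$.

\emph{Step 2 (forcing that is regular in time).}
Let $y_0=0$ and $g\in\mathcal W$. Step 1 covers $\Pi_0g$, so assume $g=\Pi_\perp g$. The component $\Pi_h^0y_h^n=\int_0^{t^n}\Pi_h^0P_hg\,dt$ is $O(\eta(h)\|g\|_{\mathcal W})$ by \eqref{eq:disckernel}.

Replacing $g$ by its cell means leaves $y_h$ unchanged and changes $y$ by $O(\Delta t\|g'\|_Y)$. The new forcing is $\sum_mv_m\chi_{(t^m,T)}$, with $v_m\perp\ker A$ and $\sum_m\|v_m\|\lesssim\|g\|_{H^1(0,T;H)}$. For $m\le n$, the $m$th term contributes
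\[
(e^{t^{n-m}A}-I)A^\dagger v_m\ \text{ to }y(t^n),\qquad(V^{n-m}-I)A_h^\dagger P_hv_m\ \text{ to }(I-\Pi_h^0)y_h^n .
\]
By Lemma~\ref{lem:perp}, these differ by $O(\delta\|v_m\|)$. Sum over $m$.

\emph{Step 3 (conductivity).}
The exact solution solves the undamped equation with forcing $g-\Sigma y$, and $\Sigma y\in\mathcal W$ by Lemma~\ref{lem:reg}. Steps 1 and 2 bound $\tn{y-\tilde y_h}$, where $\tilde y_h$ is the undamped discrete solution for this forcing. The difference $y_h-\tilde y_h$ solves \eqref{eq:CN} with zero initial value and forcing $\Sigma(y-\tilde y_h^{1/2})$. Now apply \eqref{eq:stab}.
\end{proof}

\section{Regularity for the optimal control problem}\label{sec:ocp}

\subsection{First-order optimality conditions}

We collect the data in $\ff=(y_0,g,y_d)$, where $y_d=(E_d,B_d)$ is extended to $\Omega$, and use the spaces
\[
\cD_0=\Hd\times Y\times Y,\qquad\cD_1=(X_1\cap\Hd)\times\mathcal G\times\mathcal W .
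\]
Thus $\cD_0$ is the space of $L^2$ data. The space $\cD_1$ is dense in $\cD_0$. For the first factor, this holds because $X_1\cap\Hd$ contains $D_\perp+\Pi_0\Pd X$.

For $q\in Y$, the function $p=L^*q$ solves $-p'=(-A-\Sigma)p+q$ with $p(T)=0$. Every solution of \eqref{eq:abs} satisfies
\begin{equation}\label{eq:dual}
(y,q)_Y=(y_0,p(0))+(g,p)_Y .
\end{equation}
The substitution $p(t)\mapsto Jp(T-t)$ turns the adjoint equation into \eqref{eq:abs}, so Lemma~\ref{lem:reg} and \eqref{eq:semigroup} apply to it.

The reduced objective is quadratic and strongly convex. As in \cite[Theorems~3 and~4]{AOKAR}, its minimizer is characterized by
\begin{equation}\label{eq:opt}
\bar y'=(A-\Sigma)\bar y+g+\cC\bar z,\quad\bar y(0)=y_0,\qquad\bar p=L^*O(\bar y-y_d),\qquad\bar z=-\cC^*\bar p .
\end{equation}
Here the adjoint is represented in the weighted inner product of $H$.

\subsection{Regularity of the optimal solution}

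\begin{proposition}\label{prop:optreg}
For $\ff\in\cD_1$,
\[
\|\bar z\|_{H^1(0,T;U)}+\|\cC\bar z\|_{\mathcal W}+\|\bar y\|_{\mathcal W}+\|\bar p\|_{C([0,T];X)}\lesssim\|\ff\|_{\cD_1}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (regularity in time).}
For $0\le\lambda\le1$ let $\mathcal K_\lambda=I+\lambda\,\cC^*L^*OL\cC$. Then $\mathcal K_\lambda\ge I$ on $Z$. For $q\in H^1(0,T;H)$,
\[
(Lq)'=Lq'+e^{t(A-\Sigma)}q(0),\qquad(L^*q)'=L^*q'-e^{(T-t)(-A-\Sigma)}q(T).
\]
So $\mathcal K_\lambda$ is bounded on $H^1(0,T;U)$. Since $\|(L\cC u)(T)\|\lesssim\|u\|_Z$, these formulas also give
\[
\|u'\|_Z\le\|\mathcal K_\lambda u'\|_Z\le\|(\mathcal K_\lambda u)'\|_Z+C\|u(0)\|_U+C\|u\|_Z .
\]
The trace inequality gives $C\|u(0)\|_U\le\frac12\|u'\|_Z+C'\|u\|_Z$, and $\|u\|_Z\le\|\mathcal K_\lambda u\|_Z$. Hence
\[
\|u\|_{H^1(0,T;U)}\lesssim\|\mathcal K_\lambda u\|_{H^1(0,T;U)}\quad\text{uniformly in }\lambda .
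\]
Since $\mathcal K_0=I$, the method of continuity shows that $\mathcal K_1$ is invertible on $H^1(0,T;U)$.

Let $y^{\rm src}$ be the uncontrolled state. Then $\mathcal K_1\bar z=-\cC^*L^*O(y^{\rm src}-y_d)$, and the right side is in $H^1(0,T;U)$ by Lemma~\ref{lem:reg}. As $\mathcal K_1$ is injective on $Z$, we get $\bar z\in H^1(0,T;U)$. Applying \eqref{eq:semigroup} to $\bar y$ and then to $\bar p$ gives
\[
\bar y,\bar p\in C([0,T];D(A))\cap H^1(0,T;H),\qquad\Pi_\perp\bar y,\ \Pi_\perp\bar p\in C([0,T];X).
\]
All these norms are $\lesssim\|\ff\|_{\cD_1}$.

\emph{Step 2 (kernel components).}
Let $a=\Pi_0\bar y$ and $b=\Pi_0\bar p$. Projecting \eqref{eq:opt} onto $\ker A$ gives
\begin{align*}
a&=e^{-t\Pi_0\Sigma\Pi_0}\Pi_0y_0+L_0\big(g-\Sigma\Pi_\perp\bar y-\cC\cC^*\Pi_\perp\bar p\big)-L_0\cC\cC^*b,\\
b&=L_0^*\big(O(\Pi_\perp\bar y-y_d)-\Sigma\Pi_\perp\bar p\big)+L_0^*Oa .
\end{align*}
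By (X2), $L_0$ and $L_0^*$ are bounded on $L^2(0,T;X)$. Eliminating $b$ shows that $\|(I+\mathcal F)a\|_{L^2(0,T;X)}\lesssim\|\ff\|_{\cD_1}$. By (X3) and the injectivity of $I+\mathcal F$ on $Y$, the same bound holds for $a$. This bounds $\bar y$ in $\mathcal W$. Lemma~\ref{lem:reg} then bounds $\bar p$, and (X2) bounds $\cC\bar z=-\cC\cC^*\bar p$.
\end{proof}

\section{Fully discrete optimal control problem}\label{sec:discrete}

\subsection{The discrete optimality system}

As at the beginning of \cite[Section~5]{AOKAR}, the discrete control space $Z_{h,\Delta t}$ consists of the $U_h$-valued functions that are constant on each $I_n$. The $Z$-orthogonal projection $\mathcal R$ onto it is $R_h$ followed by averaging over each $I_n$. The discrete problem is
\[
\min_{z_h\in Z_{h,\Delta t}}\ \mathcal J_{h,\Delta t}(z_h)=\tfrac12\|O(y_h^{1/2}-y_d)\|_Y^2+\tfrac12\|z_h\|_Z^2,
\]
where $y_h$ solves \eqref{eq:CN} with forcing $g+\cC z_h$. Replacing $y_d$ by its cell means, as is done in~\cite{AOKAR}, changes the objective only by a constant.

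The discrete adjoint for a source $q\in Y$ solves
\[
\frac{p_h^n-p_h^{n+1}}{\Delta t}=(-A_h-P_h\Sigma)p_h^{n+\frac12}+P_hq^{n+\frac12},\qquad p_h^{N_t}=0 .
\]
Time reversal and $J$ turn this into \eqref{eq:CN}, so \eqref{eq:stab} and Theorem~\ref{thm:forward} apply to it. For a solution of \eqref{eq:CN}, summation by parts gives
\begin{equation}\label{eq:dualh}
(y_h^{1/2},q)_Y=(y_h^0,p_h^0)+(g,p_h^{1/2})_Y .
\end{equation}
Hence the discrete minimizer satisfies
\begin{equation}\label{eq:opth}
\bar z_h=-R_h\cC^*\bar p_h^{1/2},
\end{equation}
where $\bar y_h$ is its state and $\bar p_h$ is the discrete adjoint for $q=O(\bar y_h^{1/2}-y_d)$.

Both optimal triples depend linearly on $\ff$. Comparison with the zero control and \eqref{eq:stab} give
\begin{equation}\label{eq:optstab}
\|\bar z_h\|_Z+\max_n\big(\|\bar y_h^n\|+\|\bar p_h^n\|\big)\lesssim\|\ff\|_{\cD_0},
\end{equation}
and the analogous bound holds for $(\bar z,\bar y,\bar p)$.

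\subsection{Convergence rates for the optimal controls}

Define
\[
K(t,\ff)=\inf_{\ff_1\in\cD_1}\big(\|\ff-\ff_1\|_{\cD_0}+t\|\ff_1\|_{\cD_1}\big),\qquad\|\ff\|_{\cD_\theta}=\sup_{t>0}t^{-\theta}K(t,\ff)\quad(0<\theta<1).
\]

\begin{theorem}[Error of the optimal controls]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta=\beta(h)+\Delta t^{2/3}$ be as in \eqref{eq:delta}, and let $\ff\in\cD_0$.
\begin{itemize}
\item[\rm(a)] In the energy norms,
\[
\|\bar z-\bar z_h\|_Z+\tn{\bar y-\bar y_h}+\tn{\bar p-\bar p_h}\lesssim K(\delta,\ff).
\]
The right side tends to zero as $h,\Delta t\to0$. It is at most $\delta^\theta\|\ff\|_{\cD_\theta}$ for $0<\theta\le1$.
\item[\rm(b)] There is a function $\kappa$, independent of the data, with $\kappa(\delta)\to0$ as $\delta\to0$ and
\[
\|\bar z-\bar z_h\|_{L^2(\Oc\times(0,T))}\lesssim\kappa(\delta)\,\|\ff\|_{\cD_0}.
\]
If $\varepsilon|_{\Oc}$ is scalar and Lipschitz, one can take $\kappa(\delta)=\delta$. This includes cases {\rm(V)}, {\rm(C)} and {\rm(B)}. In case {\rm(P)} one can always take $\kappa(\delta)=\delta^s$, with $s$ from Proposition~\ref{prop:X}.
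\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (energy norms).}
Let first $\ff\in\cD_1$. Since $\bar z=-\cC^*\bar p$, Proposition~\ref{prop:optreg} gives
\[
\|\bar z-\mathcal R\bar z\|_Z\lesssim\Delta t\|\bar z'\|_Z+\eta(h)\|\bar p\|_{L^2(0,T;X)}\lesssim\delta\|\ff\|_{\cD_1}.
\]
Let $\hat y_h$ be the discrete state for the control $\mathcal R\bar z$, and let $\hat p_h$ be the discrete adjoint for $O(\hat y_h^{1/2}-y_d)$. By Proposition~\ref{prop:optreg}, Theorem~\ref{thm:forward} applies to the sources $g+\cC\bar z$ and $O(\bar y-y_d)$. Together with \eqref{eq:stab}, it yields
\[
\tn{\bar y-\hat y_h}+\tn{\bar p-\hat p_h}\lesssim\delta\|\ff\|_{\cD_1}.
\]
Put $e=\bar z_h-\mathcal R\bar z$. Strong convexity and the optimality conditions give
\[
\|e\|_Z^2\le-\mathcal J_{h,\Delta t}'(\mathcal R\bar z)[e]=-(\bar z+\cC^*\hat p_h^{1/2},e)_Z=(\bar p-\hat p_h^{1/2},\cC e)_Y .
\]
Thus $\|e\|_Z\lesssim\delta\|\ff\|_{\cD_1}$. By \eqref{eq:stab}, the same bound holds for $\bar y_h-\hat y_h$ and $\bar p_h-\hat p_h$.

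For general $\ff$, apply this result to $\ff_1\in\cD_1$, apply \eqref{eq:optstab} and its continuous analogue to $\ff-\ff_1$, and take the infimum. The density of $\cD_1$ gives $K(\delta,\ff)\to0$. This proves (a).

\emph{Step 2 (the curl-free part of the error).}
Test the control equations in \eqref{eq:opt} and \eqref{eq:opth} with curl-free fields. This shows that $\bar z=P_c\bar z$, and that $\bar z_h(t)$ is $L^2$-orthogonal to the curl-free fields in $U_h$.

Let $\tilde\pi$ be the commuting projection onto $U_h$. Then $\tilde\pi P_c\bar z_h-\bar z_h$ is curl free and $U_h$-valued, so it is orthogonal to both $P_c\bar z_h$ and $\bar z_h$. By (E) and \eqref{eq:optstab},
\begin{equation}\label{eq:curlfree}
\|(I-P_c)(\bar z-\bar z_h)\|_{L^2}\le\|(I-\tilde\pi)P_c\bar z_h\|_{L^2}\lesssim h^r\|\ff\|_{\cD_0}.
\end{equation}

\emph{Step 3 (an auxiliary control problem).}
Let $w\in L^2(\Oc\times(0,T))^3$ have norm one and put $\zeta=Gw$. Then
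\begin{equation}\label{eq:pair}
(P_c(\bar z-\bar z_h),w)_{L^2}=(\bar z-\bar z_h,\zeta)_Z .
\end{equation}
Let $(z^\circ,y^\circ,p^\circ)$ be the optimal triple for the data $(0,\cC\zeta,0)$. Thus $y^\circ=L\cC(\zeta+z^\circ)$, $p^\circ=L^*Oy^\circ$ and $z^\circ=-\cC^*p^\circ$. Using \eqref{eq:dual} twice,
\[
(\bar z,\zeta+z^\circ)_Z=-(O(\bar y-y_d),y^\circ)_Y=(Oy_d,y^\circ)_Y-(y_0,p^\circ(0))-(g,p^\circ)_Y+(\bar z,z^\circ)_Z .
\]
The terms $(\bar z,z^\circ)_Z$ cancel.

Let $(z_h^\circ,y_h^\circ,p_h^\circ)$ be the discrete optimal triple for $(0,\cC\mathcal R\zeta,0)$. Since $\mathcal R\zeta+z_h^\circ\in Z_{h,\Delta t}$, the same calculation works with \eqref{eq:dualh} and \eqref{eq:opth}. Subtract the two identities and use $(\bar z_h,\mathcal R\zeta)_Z=(\bar z_h,\zeta)_Z$ to obtain
\begin{equation}\label{eq:rep}
\begin{aligned}
(\bar z-\bar z_h,\zeta)_Z={}&(Oy_d,\,y^\circ-y_h^{\circ,1/2})_Y-(g,\,p^\circ-p_h^{\circ,1/2})_Y\\
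&-(Q_hy_0,\,p^\circ(0)-p_h^{\circ,0})-(y_0-Q_hy_0,\,p^\circ(0)).
\end{aligned}
\end{equation}

\emph{Step 4 (estimate of the auxiliary error).}
Define
\[
\kappa_0(\delta)=\inf_{G_1}\big(\|\cC G-G_1\|_{L^2\to H}+\delta\|G_1\|_{L^2\to X_1}\big),
\]
where $G_1$ ranges over the bounded linear maps $L^2(\Oc)^3\to X_1$. Then $K(\delta,(0,\cC\zeta,0))\lesssim\kappa_0(\delta)$.

The scheme sees only the cell means of the forcing. So the data $(0,\cC\mathcal R\zeta,0)$ and $(0,\cC R_h\zeta,0)$ have the same discrete optimal triple, and no time regularity of $w$ is needed. By \eqref{eq:G} and \eqref{eq:R}, $\|\zeta-R_h\zeta\|_Z\lesssim h^r$. Part (a) and \eqref{eq:optstab} now bound the first three terms of \eqref{eq:rep} by $C(\kappa_0(\delta)+h^r)\|\ff\|_{\cD_0}$.

For the last term, let $v\in X$. Since $y_0-Q_hy_0\in\Hd$, estimate \eqref{eq:Q} and (X2) give
\[
|(y_0-Q_hy_0,v)|=|(y_0,(I-Q_h)\Pd Mv)_{L^2}|\lesssim\eta(h)\|y_0\|\,\|v\|_X .
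\]
Split $\cC\zeta=G_1w+(\cC G-G_1)w$. By Proposition~\ref{prop:optreg}, the first part contributes to $p^\circ(0)$ a vector of $X$-norm $\lesssim\|G_1\|_{L^2\to X_1}$. The second contributes a vector of $H$-norm $\lesssim\|\cC G-G_1\|_{L^2\to H}$. So the last term of \eqref{eq:rep} is $O(\kappa_0(\delta)\|y_0\|)$.

Take the supremum over $w$ in \eqref{eq:pair} and add \eqref{eq:curlfree}. This proves the estimate in (b) with $\kappa(\delta)=\delta+\kappa_0(\delta)$.

\emph{Step 5 (the function $\kappa_0$).}
The operator $\cC G$ is compact and $X_1$ is dense in $H$. So $\cC G$ is a norm limit of finite-rank maps into $X_1$, and $\kappa_0(\delta)\to0$.

Suppose $\varepsilon$ is scalar and Lipschitz on $\Oc$. By \eqref{eq:G}, $\varepsilon^{-1}\curl Gw\in H_0(\curl;\Oc)$, and its extension by zero lies in $H_0(\curl;\Omega)$. With (X1), this shows that $G_1=\cC G$ is allowed. Hence $\kappa_0(\delta)\lesssim\delta$.

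In case (P), $\cC G$ maps into $H^s(\Omega)^3\times\{0\}$, and $H^s=[L^2,H_0^1]_s$ because $s<1/2$. Obtain $G_1$ by truncating the Dirichlet eigenfunction expansion of $\cC Gw$ at the eigenvalue $\delta^{-2}$. The truncation error is $O(\delta^s)$ in $L^2$, and the truncated field is $O(\delta^{s-1})$ in $H_0^1(\Omega)^3\times\{0\}\subset X_1$. Hence $\kappa_0(\delta)\lesssim\delta^s$.
\end{proof}

\begin{remark}[Source cloaking]\rm
Consider case (V) with zero initial fields and targets. Let $I_{\rm src}=a(t)\chi_{\Omega_J}e$, with $a\in H^1(0,T)$, a Lipschitz set $\Omega_J\subset\Omega_{\rm src}$ and a fixed vector $e$. Sources of this form are used in \cite[Section~6]{AOKAR}. Then $\ff\in\cD_1$, so the control current and the fields converge at the rate $h^\gamma+\Delta t^{2/3}$ for every $\gamma<1/2$.
\end{remark}

\section{Examples and lower bounds}\label{sec:examples}

In both examples $\Omega_{\rm src}=\Oc=\Oo=\Omega$, $\mu=1$, $\sigma=0$ and $y_0=0$. The parameters $T,\alpha_1,\alpha_2>0$ are arbitrary.

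\subsection{Example 1: the rates are attained}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Omega=(0,\pi)^3$ and $\varepsilon=1$, and use the uniform mesh of cubes with edge $h=\pi/N$. Let $k\ge0$, $\gamma=\frac{2k+2}{2k+3}$ and $\delta=h^\gamma+\Delta t^{2/3}$. Whenever $\delta$ is sufficiently small, there are data $\ff=(0,(I_{\rm src},0),0)$ such that
\[
\|\ff\|_{\cD_0}\lesssim1,\qquad\|\ff\|_{\cD_1}\lesssim\delta^{-1},\qquad\|\bar z-\bar z_h\|_{L^2}\gtrsim\delta,\qquad\|\bar z-\bar z_h\|_Z\gtrsim1 .
\]
Consequently, for such $h$ and $\Delta t$ and for $0\le\theta\le1$,
\[
\sup_{\|\ff\|_{\cD_0}\le1}\|\bar z-\bar z_h\|_{L^2}\asymp\delta,\qquad\sup_{\|\ff\|_{\cD_\theta}\le1}\|\bar z-\bar z_h\|_Z\asymp\delta^\theta .
\]
\end{theorem}

\begin{proof}
Let $m=\lceil\Theta/\delta\rceil$, where $\Theta\ge2$ will be fixed in Step 4. Until then, constants are independent of $\Theta$, and $o(\cdot)$ refers to $\delta\to0$ with $\Theta$ fixed. Note that $m\to\infty$, $mh\to0$ and $m\Delta t\to0$.

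\emph{Step 1 (continuous and discrete modes).}
For $\ell\in\{1,m\}$, let $\Phi$ be the $L^2$ normalization of $(0,0,\sin mx_1\sin\ell x_2)$. Then $\Phi\in H_0(\curl;\Omega)$ and $\curl\curl\Phi=\omega^2\Phi$, with $\omega^2=m^2+\ell^2$.

Take the one-dimensional discrete eigenpairs $(\lambda_j,u_j)$ of Lemma~\ref{lem:1d}, and let $\Phi_h$ be the normalization of $(0,0,u_m(x_1)u_\ell(x_2))\in\Nh$. Then $\|\Phi-\Phi_h\|=o(1)$. Let $\psi\in\Nh$. The integrals of $\partial_3\psi_1$ and $\partial_3\psi_2$ in $x_3$ vanish by tangential continuity and the boundary condition. For fixed $x_3$, the component $\psi_3$ is a continuous tensor-product finite element function of degree $k+1$ with zero boundary values. Hence
\[
(\curl\Phi_h,\curl\psi)=\omega_h^2(\Phi_h,\psi),\qquad\omega_h^2=\lambda_m+\lambda_\ell .
\]
So $V$ rotates the plane spanned by $(\Phi_h,0)$ and $(0,\curl\Phi_h)$ through the angle $\tilde\omega\Delta t$, where $\tilde\omega=\frac2{\Delta t}\arctan\frac{\Delta t\,\omega_h}2$.

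\emph{Step 2 (one of the two modes is detuned).}
The spatial and temporal phase errors have opposite signs, and we must rule out their cancellation. Put $a=\frac12(\lambda_m/m^2-1)$ and $b=m^2\Delta t^2/12$. Both are positive and $o(1)$. Since $m\delta\ge\Theta\ge2$, Lemma~\ref{lem:1d} gives
\[
m(a+b)\gtrsim(mh^\gamma)^{2k+3}+(m\Delta t^{2/3})^3\ge(\Theta/2)^3 .
\]
In particular $(\lambda_1-1)/m^2=o(a+b)$. Taylor expansion yields
\[
\frac{\tilde\omega-\omega}{\omega}=\begin{cases}a-b+o(a+b),&\ell=1,\\ a-2b+o(a+b),&\ell=m.\end{cases}
\]
Because $a+b=3(a-b)-2(a-2b)$, one of $|a-b|$ and $|a-2b|$ is at least $(a+b)/5$. Choose $\ell$ accordingly. Then $|\tilde\omega-\omega|\gtrsim\Theta^3$ for small $\delta$.

Let $f(t)=\cos(\omega t)(\Phi,0)$. The discrete response to $\cos(\omega t)(\Phi_h,0)$ is a bounded combination of sums $\Delta t\sum_je^{ij\Delta t(\omega\pm\tilde\omega)}$ and their conjugates. As $\Delta t(\omega+\tilde\omega)=o(1)$, these sums are $O(|\omega-\tilde\omega|^{-1})$. By \eqref{eq:stab},
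\begin{equation}\label{eq:offres}
\|L_hf\|_Y\le C\Theta^{-3}+o(1).
\end{equation}
The exact response is resonant:
\begin{equation}\label{eq:res}
\|(Lf)(t)\|=\Big|\int_0^te^{i\omega\tau}\cos(\omega\tau)\,d\tau\Big|\ge\frac t2-\frac1{2\omega}.
\end{equation}

\emph{Step 3 (the source).}
Set $\bar y=Lf$, $\bar p=L^*\bar y$, $\bar z=-\cC^*\bar p$ and $g=f-\cC\bar z$. Then \eqref{eq:opt} holds with $\ff=(0,g,0)$. Direct substitution shows that
\[
\cC^*(\Phi,0)=\frac{\curl\Phi}{\alpha_1+\alpha_2\omega^2},\qquad\cC\cC^*(\Phi,0)=c_\omega(\Phi,0),\qquad c_\omega=\frac{\omega^2}{\alpha_1+\alpha_2\omega^2}\asymp1 .
\]
Both $\bar y$ and $\bar p$ stay in the plane spanned by $(\Phi,0)$ and $(0,\curl\Phi)$. So $g$ is a uniformly bounded function of time multiplied by $(\Phi,0)$. Thus $\|\ff\|_{\cD_0}\lesssim1$ and $\|\ff\|_{\cD_1}\lesssim\omega$.

\emph{Step 4 (comparison of the controls).}
By \eqref{eq:res}, for small $\delta$,
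\[
|(\cC\bar z,f)_Y|=c_\omega\|Lf\|_Y^2\ge c_1>0 .
\]
On the other hand, \eqref{eq:opth} and \eqref{eq:dualh} give $(\cC\bar z_h,f)_Y=-(\bar y_h^{1/2},L_h\cC R_h\cC^*f)_Y$. By \eqref{eq:As},
\[
\|\cC R_h\cC^*f-c_\omega f\|_Y\lesssim\eta(h)\,\omega\lesssim h\omega=o(1).
\]
Therefore \eqref{eq:optstab} and \eqref{eq:offres} imply $|(\cC\bar z_h,f)_Y|\le C\Theta^{-3}+o(1)$. Fix $\Theta$ large and then take $\delta$ small. We obtain
\[
\frac{c_1}2\le|(\cC(\bar z-\bar z_h),f)_Y|\lesssim\min\big\{\|\bar z-\bar z_h\|_Z,\ \omega\|\bar z-\bar z_h\|_{L^2}\big\},
\]
where the second bound follows by moving the curl onto $\Phi$. Since $\omega\lesssim\delta^{-1}$, this proves the first assertion. The second follows from $\|\ff\|_{\cD_\theta}\le\|\ff\|_{\cD_0}^{1-\theta}\|\ff\|_{\cD_1}^\theta$ and Theorem~\ref{thm:main} in case (B).
\end{proof}

\subsection{Example 2: no rate for a general permittivity}

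\begin{theorem}[Arbitrarily slow convergence]\label{thm:slow}
Let $\Omega$ be any Lipschitz polyhedron, and let $\varphi$ be a positive function with $\varphi(t)\to0$ as $t\to0$. There are a measurable $\varepsilon:\Omega\to\{1,4\}$ and $\tau_1>0$ such that
\[
\sup_{\|\ff\|_{\cD_0}\le1}\|\bar z-\bar z_h\|_{L^2(\Omega\times(0,T))}\ge\varphi(\Delta t)
\]
for every $\Delta t\le\tau_1$, every mesh and every $k$. It suffices to use data of the form occurring in \eqref{eq:obj}--\eqref{eq:state}.
\end{theorem}

\begin{proof}
\emph{Step 1 (a standing wave with nonzero mean).}
Define $\frac{3\pi}2$-periodic functions $u$ and $a$ by
\[
u(x)=\sin x,\ \ a(x)=1\ \text{ on }[0,\pi),\qquad u(x)=-\tfrac12\sin2x,\ \ a(x)=4\ \text{ on }[\pi,\tfrac{3\pi}2).
\]
Then $u\in W^{2,\infty}(\mathbb R)$, $-u''=au$, and $u$ has mean $1/\pi$. Suppose that $\varepsilon(x)=a(\omega x_1)$ on a ball $D\subset\Omega$, and that $\varepsilon$ takes values in $\{1,4\}$ elsewhere. The field
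\[
v=\big(u(\omega x_1)\cos(\omega t)\,e_3,\ u'(\omega x_1)\sin(\omega t)\,e_2\big)
\]
solves the homogeneous Maxwell's equations in $D$.

\emph{Step 2 (optimal controls that oscillate in time).}
Fix $0\ne\psi\in C_c^\infty(D)$ and set
\[
\bar p=(T-t)\psi v,\qquad\bar z=-\cC^*\bar p,\qquad\bar y=0,\qquad g=-\cC\bar z,\qquad y_d=\bar p'-A\bar p .
\]
Then \eqref{eq:opt} holds. The derivatives of $v$ cancel in $y_d$, so $\|\ff\|_{\cD_0}\le C_\psi$ independently of $\omega$. Moreover,
\[
\bar z=-(T-t)\cos(\omega t)\,\zeta_\omega,\qquad\zeta_\omega=\cC^*(\psi\,u(\omega x_1)e_3,0).
\]
The operator $\cC^*$ does not depend on $\varepsilon$. As $\omega\to\infty$, $\zeta_\omega$ converges weakly to $\pi^{-1}\cC^*(\psi e_3,0)$. This limit is nonzero because $\curl(\psi e_3)\neq0$. Hence $\liminf\|\zeta_\omega\|_{L^2}>0$.

For fixed $\Delta t$, the $L^2(0,T)$ distance of $(T-t)\cos\omega t$ from the piecewise constants tends to $(T^3/6)^{1/2}$. Discrete controls are piecewise constant in time. So there is $c_\psi>0$, independent of $\Delta t$, such that the supremum in the theorem is at least $c_\psi$ whenever $\omega\ge\omega_0(\psi,\Delta t)$. Neither $c_\psi$ nor $\omega_0$ depends on the spatial discretization or on $\varepsilon$ outside $D$.

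\emph{Step 3 (assembling the medium).}
Take disjoint balls $D_j\subset\Omega$ with cutoffs $\psi_j$, $j\ge1$. Choose $\tau_j\downarrow0$ such that $\varphi\le c_{\psi_j}$ on $(0,\tau_j]$. Only finitely many steps $\Delta t=T/N_t$ lie in $(\tau_{j+1},\tau_j]$, so we can choose $\omega_j\ge\omega_0(\psi_j,\Delta t)$ for all of them. Set $\varepsilon=a(\omega_jx_1)$ on $D_j$ and $\varepsilon=1$ elsewhere.
\end{proof}

\appendix
\section{Auxiliary results}\label{app}

Spaces are complexified where spectra or complex interpolation are used.

\begin{lemma}[Invertibility on nearby spaces]\label{lem:extra}
Let $H_1\subset H_0$ be a continuous embedding of Hilbert spaces. Let $S$ be bounded on both, with spectrum on $H_0$ contained in $(0,\infty)$. Then $S$ is invertible on $[H_0,H_1]_\theta$ for all small $\theta>0$.
\end{lemma}

\begin{proof}
For small $c>0$, the operator $I-cS$ has spectral radius less than one on $H_0$. So some power of it has norm less than one on $H_0$. By interpolation, the same power has norm less than one on $[H_0,H_1]_\theta$ for small $\theta$. The Neumann series for $(cS)^{-1}$ therefore converges there.
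\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:X}]
\emph{Step 1 (bounded measurable coefficients).}
On the Hilbert space $\mathcal H=D_\perp\times L^2(\Oc)^3\times H^1(\Omega)^6$, define $G_0(v,w,u)=v+\cC Gw+u$. This map into $H$ is compact and has dense range.

Let $S_1,\dots,S_7$ be the operators in (X2), and fix $\lambda>7\max_i\|S_i\|$. For a finite word $\mathbf i$ in $\{1,\dots,7\}$, including the empty word, let $S_{\mathbf i}$ be the corresponding product. Consider the map
\[
(v_{\mathbf i})_{\mathbf i}\longmapsto\sum_{\mathbf i}\lambda^{-|\mathbf i|}S_{\mathbf i}G_0v_{\mathbf i}
\]
from square-summable $\mathcal H$-valued families to $H$. It is a norm-convergent sum of compact operators, so it is compact. Let $\widetilde X$ be its range with the quotient norm.

The empty word gives density and (X1). Prefixing the letter $i$ to each word shows that $S_i$ has norm at most $\lambda$ on $\widetilde X$, which is (X2). The spaces $X=[H,\widetilde X]_\theta$, $0<\theta<1$, retain these properties and embed compactly in $H$. Since $L^2(0,T;X)=[Y,L^2(0,T;\widetilde X)]_\theta$, Lemma~\ref{lem:extra} gives (X3) for small $\theta$.

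\emph{Step 2 (case {\rm(P)}: projections).}
Let $0<s<1/2$. Piecewise Lipschitz functions are multipliers on $H^s$, and extension by zero from a Lipschitz subdomain is bounded on $H^s$. This takes care of $\Sigma,O,J$ and $M$.

On a bounded Lipschitz domain, the $L^2$ projections onto $\nabla H_0^1$ and $\nabla H^1$ are bounded on $H^s$. This is the $H^{1+s}$ regularity of the Dirichlet and Neumann Laplacians \cite{JK,FMM}, and it covers $\Pd$. Let $P^D$ and $P^N$ be the $L^2$ projections onto the curl-free fields of $H_0(\curl)$ and of $H(\curl)$. They differ from the gradient projections by projections onto finite-dimensional spaces of harmonic fields, which lie in $H^{1/2}$ by (E). So they are also bounded on $H^s$.

For $P\in\{P^D,P^N\}$ and a weight $a\in\{\varepsilon,\mu\}$, the $a$-orthogonal projection onto $\ran P$ is
\[
P_a=(PaP+I-P)^{-1}Pa .
\]
By Lemma~\ref{lem:extra}, it is bounded on $H^s$ for small $s$. Hence so is $\Pi_0=\operatorname{diag}(P^D_\varepsilon,\ \mu P^N_\mu\mu^{-1})$. If $\varepsilon$ and $\mu$ are scalar constants, then $P_a=P$ and every $s<1/2$ is allowed.

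\emph{Step 3 (case {\rm(P)}: frequency bounds).}
By \cite[Theorem~4.6]{CM}, each $u\in H(\curl;\Omega)$ can be written as $u=w+\nabla\phi$, with
\[
\|w\|_{L^2}\lesssim\|u\|_{L^2},\qquad\|w\|_{H^1}\lesssim\|u\|_{H(\curl)} .
\]
If $u\in H_0(\curl;\Omega)$, one can take $\phi\in H_0^1(\Omega)$. Indeed, the homotopy formulas of that theorem give $w$ as an operator of order $-1$ applied to $\curl u$, plus a smoothing operator applied to $u$.

For $v=(E,B)\in D_\perp$, decompose $E$ and $\mu^{-1}B$ in this way, with regular parts $w_1$ and $w_2$. Then $v=\Pi_\perp(w_1,\mu w_2)$, and Step 2 gives
\[
\|v\|_{H^s}\lesssim\|v\|^{1-s}\|Av\|^s .
\]
This proves $D_\perp\subset H^s(\Omega)^6$ and $\rho_h(\omega)\lesssim(\omega h)^s$. The rest of (X1) follows from \eqref{eq:G}.

\emph{Step 4 (case {\rm(P)}: the control operator).}
Let $u=\cC^*v$. Its defining equation shows that $u=P_cu$ and
\begin{equation}\label{eq:q}
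q:=\alpha_2\curl u-v_E\in H_0(\curl;\Oc),\qquad\curl q=-\alpha_1u .
\end{equation}
With $P^D$ now taken on $\Oc$, we have $P^D\curl u=0$. Thus
\[
\alpha_2\curl u=(I-P^D)v_E+(I-P^D)q .
\]
The embedding (E) applies to $u$ and to $(I-P^D)q$. Therefore
\begin{equation}\label{eq:Cstar}
\|u\|_{H^s(\Oc)}+\|\curl u\|_{H^s(\Oc)}\lesssim\|v_E\|_{H^s(\Oc)} .
\end{equation}
This completes (X2). Together with \eqref{eq:R} and Step 2, it gives $\eta(h)\lesssim h^s$. Finally, Lemma~\ref{lem:extra} gives (X3) after decreasing $s$.

\emph{Step 5 (case {\rm(V)}).}
It remains to check (X3) for every $s<1/2$. If $\Oc=\Omega$, integration by parts gives $\Pi_0\cC=0$, so $\mathcal F=0$.

In the separated case, let $f\in Y$ and $b=L_0^*Of$. Then $b(t)=\Pi_0v(t)$, where $v(t)=\int_t^T(Of-\Sigma b)\,d\tau$ vanishes on a fixed neighborhood of $\overline{\Oc}$. The field $b_E(t)$ is curl free, and $(v-b)_E(t)$ is divergence free. So $b_E(t)$ is harmonic on that neighborhood, and $\|b_E(t)\|_{H^s(\Oc)}\lesssim\|b(t)\|$. By \eqref{eq:Cstar}, $\mathcal F$ maps $Y$ boundedly into $L^2(0,T;X)$. The identity $(I+\mathcal F)^{-1}=I-\mathcal F(I+\mathcal F)^{-1}$ now gives (X3).

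\emph{Step 6 (cases {\rm(C)} and {\rm(B)}).}
Since the coefficients are scalar and Lipschitz, $X\subset D(A)$, and (E) gives $D_\perp\subset X$. Hence $\Pi_\perp$ and $\Pi_0$ are bounded on $X$. The operators $\Sigma,J,M$ and $O=I$ preserve $X$, and so does $\Pd$ by $H^2$ regularity of the Dirichlet Laplacian.

For $v\in X$ and $u=\cC^*v$, \eqref{eq:q} shows that $\curl u\in H_0(\curl;\Omega)$. By (E), $\|u\|_{H^1}+\|\curl u\|_{H^1}\lesssim\|v\|_X$. With \eqref{eq:G}, this proves (X1) and (X2). As in Step 5, $\mathcal F=0$, so (X3) holds. Elements of $D_\perp$ satisfy both boundary conditions required by $\pi_h$. Thus $\eta(h)\lesssim h$ and $\rho_h(\omega)\lesssim\omega h$.

In case (B), odd and even reflections extend each $v\in\ran\Pi_\omega$ to a trigonometric polynomial with wave numbers $\lesssim\omega$. So $\|v\|_{H^{k+1}}\lesssim\omega^{k+1}\|v\|$, and $\rho_h(\omega)\lesssim(\omega h)^{k+1}$.
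\end{proof}

\begin{lemma}[One-dimensional dispersion]\label{lem:1d}
Discretize the Dirichlet Laplacian on $(0,\pi)$ by continuous elements of degree $k+1$ on the uniform mesh of size $h=\pi/N$. If $m\ge1$ is an integer and $mh$ is sufficiently small, there is a discrete eigenpair $(\lambda_m,u_m)$ with
\[
\|u_m-\sin(m\,\cdot)\|_{L^2}\lesssim(mh)^2,\qquad(mh)^{2k+2}\lesssim\frac{\lambda_m}{m^2}-1\lesssim(mh)^2 .
\]
\end{lemma}

More precise dispersion relations are known~\cite{Ainsworth}. We include a short proof of the bounds that we use.

\begin{proof}
Work on $\mathbb R/2\pi\mathbb Z$ with normalized measure. Minimize the Rayleigh quotient over the complex finite element functions that satisfy $u(x+h)=e^{imh}u(x)$. Translation by $h$ commutes with the discrete Laplacian, so the minimizer $u$ is a discrete eigenfunction. Call its eigenvalue $\lambda_m$. The piecewise linear interpolant of $e^{imx}$ is a competitor, and gives
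\[
\lambda_m\le\frac{6(1-\cos mh)}{h^2(2+\cos mh)}\le m^2\big(1+C(mh)^2\big).
\]
Write $u=\sum_{j\in m+2N\mathbb Z}c_je^{ijx}$, with $\sum|c_j|^2=1$ and $c_m\ge0$. For $j\ne m$ we have $|j|\ge N\ge2m$, so
\[
\lambda_m-m^2=\sum_{j\ne m}(j^2-m^2)|c_j|^2\ge\frac12\sum_{j\neq m}j^2|c_j|^2=\frac12\|u'-imc_me^{imx}\|_{L^2}^2 .
\]
Hence $\sum_{j\ne m}|c_j|^2\lesssim(mh)^4$, which gives $\|u-e^{imx}\|_{L^2}\lesssim(mh)^2$ and $c_m\ge1/2$.

The function $u'$ is piecewise polynomial of degree $k$. By Taylor expansion on each cell, $e^{imx}$ has $L^2$ distance $\gtrsim(mh)^{k+1}$ from such functions. This gives the lower bound for $\lambda_m$. Finally, $u_m(x)=\frac12\operatorname{Im}(u(x)-u(-x))$ is an odd periodic discrete eigenfunction. It vanishes at $0$ and $\pi$, so it restricts to the required Dirichlet eigenfunction.
\end{proof}

\end{document}
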